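# A Short Convergence Proof for an Actor-Critic Algorithm With Second-Order Actor and Critic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Paschalidis combined a least squares temporal difference critic with a Newton-like actor. Their main theorem says that, with probability one, the lower limit of the policy gradient norm is arbitrarily small when the trace parameter λ is close enough to 1. We give a short, self-contained proof with an explicit bound of order 1 − λ. One averaging lemma handles both the critic and the actor, and a shift of the time index removes the eligibility trace. No general stochastic approximation theorem is used. The printed statement needs two repairs: an index in the trace must be corrected, and the matrix that scales the gradient must not degenerate. A one-state example shows that the statement is false if either repair is omitted.**

***Index Terms*—Actor-critic algorithms, eligibility traces, Markov decision processes, Newton's method.**

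## I. Introduction

Actor-critic algorithms improve a parametric policy for a Markov Decision Process (MDP) along a single sample path. A *critic* fits a value function, while an *actor* uses the fit to move the policy parameter. The analysis is delicate because the samples are dependent and their law changes with the parameter.

Konda and Tsitsiklis [2], [3] proved convergence for Temporal Difference (TD) critics, and [4], [5] treated Least Squares TD (LSTD) critics. Wang and Paschalidis [1] added a second critic, used to estimate the Hessian of the average reward $\bar\alpha$. Their main result [1, Thm. VI.10] asserts that, for every $\epsilon>0$, some $\lambda$ close to 1 gives

$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta_k)\|<\epsilon\qquad\text{w.p.1.}\tag{1}$$

The proof in [1] adjoins the eligibility trace to the Markov state and verifies eleven conditions in order to apply a stochastic approximation theorem of [3]. It imports the convergence of the first critic from [4] and the noise and bias estimates for the actor from [2]. This is the closest earlier argument that we know.

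Other analyses concern related algorithms. [6] and [7] obtain a bias of order $1-\lambda$ for policy gradient methods without a critic. [8] gives finite-time bounds in expectation for a projected TD critic under geometric mixing. [9] develops a general theory of two-time-scale iterations with Markov noise. [10] studies a damped second-order actor for discounted rewards, assuming a uniformly definite curvature estimate.

We work directly on the finite state-action space and compute modulo martingale differences, telescoping terms, and vanishing terms. The trace then disappears in one line. The proof needs no enlarged chain, no mixing estimate, no third time scale, and no convergence of the second critic. Its only probabilistic tools are optional stopping and the convergence of $L^2$-bounded martingales.

The ingredients are classical. Splitting Markov noise by a Poisson equation is the method of [11], and absorbing a convergent series into the iterate is a device found in [12]. The index shift is the algebra behind the forward and backward views of TD($\lambda$) [13]. The overall plan, in which the critic tracks a slightly biased target and $\bar\alpha$ serves as a Lyapunov function, is that of [2]. Our contribution is the short route through these steps, together with the counterexample.

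We do not prove [1, Thm. VI.10] literally as printed, because in that form it is false. We make two repairs.

1. *The trace must contain the current feature.* In [1, (27)] it lags by one step, although the steady-state formulas in [1, Sec. VI-B] are those of the usual trace.
2. *The scaling must not degenerate.* The proof in [1] treats the Hessian estimate as having bounded moments, and then as a positive definite function of $\theta$. However, [1, (32)] defines an unnormalized sum, whose growth can halt the actor.

We prove (1) for uniformly positive definite, bounded, uniformly continuous scalings depending on $\theta$, and for a normalized and damped form of the Hessian estimate. For the unnormalized estimate, we prove it on the event that the scaling does not degenerate.

Section II describes the model and Section III derives the gradient and the Hessian. Section IV states the algorithm, Section V proves convergence, and Section VI gives the counterexample.

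*Notation:* A prime marks a transpose. Vectors and matrices carry the Euclidean and spectral norms. Functions of the state-action pair carry the maximum norm, and operators on them, which act componentwise, carry the induced norm. A function of $\theta$ is *regular* if it is bounded and Lipschitz. Sums, products, and bounded inverses of regular functions are regular.

## II. Markov Decision Processes

The state space $\mathbb X$ and the action space $\mathbb U$ are finite. Write $y=(x,u)$, and let $g(y)$ be the reward and $p(\cdot|y)$ the law of the next state. The policies $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$, satisfy $\nabla\mu_\theta=\mu_\theta\psi_\theta$, with $\psi_\theta$ continuously differentiable. Put

$$(P_\theta f)(y)=\sum_{x,u}p(x|y)\mu_\theta(u|x)f(x,u).$$

Each $P_\theta$ is ergodic. Let $\Pi_\theta f$ be the stationary mean of $f$, also viewed as a constant function. Set $\langle f,h\rangle_\theta=\Pi_\theta(fh)$ and $\bar\alpha(\theta)=\Pi_\theta g$. The critic uses a feature vector $\phi_\theta(y)\in\mathbb R^N$ and a threshold $\epsilon_0>0$.

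*Assumption A:*

1. There are a state $x^*$, a number $\rho<1$, and $L:\mathbb X\to[1,\infty)$ such that $\mathbf E_{\theta,x}L(x_1)\le\rho L(x)$ for all $\theta$ and all $x\ne x^*$.
2. The function $\phi_\theta$ is regular, and its components include those of $\psi_\theta$.
3. The covariance $\Sigma_\theta=\langle\phi_\theta,(I-\Pi_\theta)\phi_\theta'\rangle_\theta$ satisfies $\inf_\theta\det\Sigma_\theta>\epsilon_0$.

Part 1 is Assumption B of [1]. Part 2 is the condition $\phi_\theta\in\mathcal D^{(2)}$ of [1], where the features are entries of $\psi_\theta$, $\nabla\psi_\theta$, and $\psi_\theta\psi_\theta'$. Part 3 says that the features are uniformly linearly independent modulo constants, a condition that [1] takes from [2], and that the threshold is small.

## III. The Policy Gradient and Hessian

We omit the subscript $\theta$ when it is fixed. Let $Z=(I-P+\Pi)^{-1}$, whose existence is shown next, and let $Q=Zg$. Then

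$$(I-P)Z=Z(I-P)=I-\Pi,\qquad (I-P)Q=g-\bar\alpha .\tag{2}$$

The following lemma is standard (see [14], [15]), and we prove it for completeness.

***Lemma III.1:*** The functions $P,\Pi,Z,Q$, and $\nabla\bar\alpha$ are regular. Moreover, $\nabla\bar\alpha=\langle\psi,Q\rangle$ and $\Pi\psi=0$.

*Proof:* Since $\psi$ is bounded, $P$ is regular. Suppose $(I-P+\Pi)h=f$. Then $\Pi h=\Pi f$ and $h-Ph=f-\Pi f$. Let $\tau=\min\{k\ge1:x_k=x^*\}$. Assumption A.1 gives $\Pr(\tau>k)\le\rho^{k-1}\max L$ for $k\geq1$. Thus $\mathbf E\tau\le\bar\tau$ for a constant $\bar\tau$ independent of $\theta$ and of the initial pair $y$. By optional stopping,

$$h(y)=\mathbf E\sum_{k<\tau}(f-\Pi f)(y_k)+\sum_u\mu_\theta(u|x^*)h(x^*,u).$$

The last sum does not depend on $y$, so the values of $h$ differ by at most $4\bar\tau\|f\|$. Hence $\|h\|\le(1+4\bar\tau)\|f\|$, and $Z$ exists and is bounded.

Right multiplication by $Z_\theta^{-1}$ verifies the identity

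$$\Pi_\vartheta-\Pi_\theta=\Pi_\vartheta(P_\vartheta-P_\theta)Z_\theta .$$

It shows that $\Pi$ is regular, and therefore so are $Z$ and $Q$. Since $(\partial_iP)f=P(\psi^if)$, it also gives

$$(\partial_i\Pi)f=\langle\psi^i,Zf\rangle .\tag{3}$$

Take $f=g$ and $f=1$ to finish the proof. ∎

The Hessian formula motivates the algorithm but is not needed for convergence. Put $\tilde Q=Z(\psi Q)$. Differentiating $(I-P)Q=g-\bar\alpha$ shows that, up to constant functions, $\partial_jQ=ZP(\psi^jQ)=\tilde Q^j-\psi^jQ$. Differentiating $\nabla\bar\alpha=\Pi(\psi Q)$ with the help of (3) then recovers [1, Cor. IV.4]:

$$\nabla^2\bar\alpha=\Pi\big[Q(\nabla\psi-\psi\psi')+\tilde Q\psi'+\psi\tilde Q'\big].\tag{4}$$

## IV. The Second-Order Actor-Critic Algorithm

Let $\mathcal F_k$ be the history up to and including $y_k$. For a function $F_\theta$ of the parameter, $F_k$ means $F_{\theta_k}$. Given $\mathcal F_k$, the pair $y_{k+1}$ has law $P_k(y_k,\cdot)$. Drawing $u_{k+1}$ with $\theta_{k+1}$ instead would only add a term $O(\beta_k)$ in (12) below.

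### A. Critic Step

Fix $\lambda\in(0,1)$, and put $w_k=\phi_k(y_k)-\phi_k(y_{k+1})$. Starting from $A_0=I$ and from $z_{-1},\alpha_0,b_0,r_0$ equal to zero, compute

$$\begin{aligned}
z_k&=\lambda z_{k-1}+\phi_k(y_k),\\
\alpha_{k+1}&=\alpha_k+\gamma_k\big(g(y_k)-\alpha_k\big),\\
A_{k+1}&=A_k+\gamma_k\big(z_kw_k'-A_k\big),\\
b_{k+1}&=b_k+\gamma_k\big((g(y_k)-\alpha_k)z_k-b_k\big).
\end{aligned}\tag{5}$$

The recursion printed in [1] has our $z_{k-1}$ in the last two lines. Set $r_k=A_k^{-1}b_k$ if $\det A_k\ge\epsilon_0$, and $r_k=r_{k-1}$ otherwise. The estimate of $Q$ is

$$\hat Q_k=\Gamma(r_k)\,\phi_k'r_k .$$

Here $\Gamma$ is positive and Lipschitz, and $\|r\|\Gamma(r)$ is bounded. One choice is $\Gamma(r)=\min(1,1/\|r\|)$.

For each $i$, the second critic repeats the updates of $\alpha_k,b_k,r_k$ with reward $\psi_k^i\hat Q_k$ and stepsize $\zeta_k$, using the same $z_k$ and $A_k$. Its output $t_k^i$ gives the estimate $\Gamma(t_k^i)\phi_k't_k^i$ of $\tilde Q^i$.

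### B. Actor Step

Let $-U_k$ be the bracket in (4), evaluated at $\theta_k$ and $y_k$, with $Q$ and $\tilde Q$ replaced by their estimates. Because of the factors $\Gamma$, we have $\|U_k\|\le C_U$ for a constant $C_U\ge1$ independent of $\lambda$. Put

$$H_k=I+\sum_{l<k:\;U_l\succ0}U_l ,$$

and let $\chi_k$ count the terms in the sum. Let $\hat H_k=I$ while $\chi_k$ is below a fixed number $\chi_{\min}$, and $\hat H_k=H_k$ afterwards. The actor is

$$\theta_{k+1}=\theta_k+\beta_kS_k\,\psi_k(y_k)\hat Q_k(y_k),\tag{6}$$

where [1] takes $S_k=\hat H_k^{-1}$. We allow more general scalings.

*Assumption B:*

1. The stepsizes $\beta_k,\gamma_k,\zeta_k$ are deterministic, positive, nonincreasing, square summable, and not summable. Also, $\beta_k/\gamma_k\to0$ and $\beta_k/\zeta_k\to0$.
2. We have $S_k=\sigma_kM_k$ with both factors adapted. The scalars $\sigma_k>0$ are nonincreasing and $\sigma_0$ is a constant. The symmetric matrices $M_k$ satisfy $0\prec M_k\preceq I$ and $M_{k+1}-M_k\to0$ w.p.1.

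The ratio conditions are weaker than [1, (36)]. Monotonicity is stated in [1] for $\zeta_k$. For $\beta_k$ and $\gamma_k$ it is a hypothesis of the results that [1] imports from [2] (see also [5, (7) and Condition 1]).

For $\kappa\ge1$, we say that the scaling is *nondegenerate* on the event

$$G_\kappa=\Big\{\sum_k\beta_k\sigma_k=\infty,\ \text{ and } M_k\succeq I/\kappa\text{ for all large }k\Big\}.$$

***Proposition IV.1:*** Assumption B.2 holds in each of the following cases.

1. $S_k=\hat H_k^{-1}$. Here $G_\kappa$ is the event that $\sum_k\beta_k\|\hat H_k^{-1}\|=\infty$ and the condition number of $\hat H_k$ is eventually at most $\kappa$. It contains the event $\{\sup_k\|\hat H_k\|\le\kappa\}$.
2. $S_k=S(\theta_k)$, where $S$ is symmetric and uniformly continuous, and $c_1I\preceq S\preceq c_2I$ with $c_1>0$. Here $G_\kappa$ is certain for $\kappa=c_2/c_1$.
3. $S_k=\big(\nu I+H_k/(1+\chi_k)\big)^{-1}$ with $\nu>0$. Here $G_\kappa$ is certain for $\kappa=1+C_U/\nu$.

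*Proof:* In case 1, take $\sigma_k=\|S_k\|$. The matrices $\hat H_k$ are nondecreasing, so $S_k$ decreases to a limit. If the limit is nonzero, $M_k$ converges. Otherwise, since $\hat H_k$ has bounded increments,

$$\|M_{k+1}-M_k\|\le2\|S_{k+1}-S_k\|/\sigma_k\le2\sigma_{k+1}\|\hat H_{k+1}-\hat H_k\|\to0 .$$

In case 2, take $\sigma_k=c_2$ and note that $\theta_{k+1}-\theta_k\to0$. In case 3, take $\sigma_k=1/\nu$. The average $H_k/(1+\chi_k)$ has norm at most $C_U$. It changes only when $\chi_k$ increases, and then by at most $2C_U/(2+\chi_k)$. ∎

## V. Convergence

Assumptions A and B are in force. Limits hold w.p.1. A random sequence is called *bounded* if it has a deterministic bound, which may depend on $\lambda$. Thus $z_k$ and $\hat Q_k$ are bounded, and $\theta_{k+1}-\theta_k=O(\beta_k)$.

### A. Averaging Along the Sample Path

Call a sequence of functions $f_k$ on $\mathbb X\times\mathbb U$ *slow* if it is adapted and bounded and $f_{k+1}-f_k\to0$. We use the same word for operators. Products of slow sequences are slow, and $F_{\theta_k}$ is slow whenever $F$ is regular.

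*Definition 1:* Write $a_k\approx\bar a_k$ if

$$a_k-\bar a_k=m_k+(c_k-c_{k+1})+o_k,\tag{7}$$

where $m_k$ and $c_k$ are bounded, $m_k$ is $\mathcal F_{k+1}$-measurable, $\mathbf E[m_k|\mathcal F_k]=0$, and $o_k\to0$.

This equivalence relation respects sums. It also permits index shifts, since $c_{k+1}\approx c_k$ for bounded $c_k$. If the weights $\omega_k>0$ are adapted and nonincreasing with $\sum_k\mathbf E\,\omega_k^2<\infty$, then

$$\sum_k\omega_k(m_k+c_k-c_{k+1})\quad\text{converges.}\tag{8}$$

Indeed, the terms $\omega_km_k$ sum to an $L^2$-bounded martingale, and Dirichlet's test applies to the rest.

***Lemma V.1 (Averaging):*** If $f_k$ is slow, then

$$f_k(y_k)\approx\Pi_kf_k,\tag{9}$$

$$z_kf_k(y_k)\approx\langle\phi_k,(I-\lambda P_k)^{-1}f_k\rangle_k .\tag{10}$$

*Proof:* Let $h_k$ be slow, and let $v_k$ be bounded and adapted. Slowness gives

$$v_kh_k(y_{k+1})\approx v_kh_{k+1}(y_{k+1}).\tag{11}$$

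Taking the conditional expectation given $\mathcal F_k$ gives

$$v_kh_k(y_{k+1})\approx v_k(P_kh_k)(y_k).\tag{12}$$

First take $v_k=1$ and $h_k=Z_kf_k$. By (2),

$$f_k(y_k)-\Pi_kf_k=h_k(y_k)-(P_kh_k)(y_k)\approx h_k(y_k)-h_{k+1}(y_{k+1})\approx0 .$$

Next take $v_k=z_k$ and $h_k=(I-\lambda P_k)^{-1}f_k$. This sequence is slow because $\|(I-\lambda P_\theta)^{-1}\|\le1/(1-\lambda)$. Shifting the index in the second term, we get

$$\begin{aligned}
z_kf_k(y_k)&\approx z_kh_k(y_k)-\lambda z_kh_{k+1}(y_{k+1})\\
&\approx(z_k-\lambda z_{k-1})h_k(y_k)=\phi_k(y_k)h_k(y_k).
\end{aligned}$$

Now apply (9) to $\phi_kh_k$. ∎

***Lemma V.2 (Tracking):*** Let $s_{k+1}=s_k+\gamma_k(a_k-s_k)$, where $a_k\approx F_{\theta_k}$ and $F$ is regular. Then $s_k-F_{\theta_k}\to0$.

*Proof:* Decompose $a_k-F_k$ as in (7). By (8), the tails $T_k=\sum_{l\ge k}\gamma_l(m_l+c_l-c_{l+1})$ tend to zero. The sequence $d_k=s_k-F_k+T_k$ satisfies

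$$d_{k+1}=(1-\gamma_k)d_k+\gamma_k(T_k+o_k)+O(\beta_k).$$

Hence, if $\gamma_K\le1$ and $k\ge K$,

$$\|d_k\|\le\|d_K\|\prod_{l=K}^{k-1}(1-\gamma_l)+\sup_{l\ge K}\big(\|T_l\|+\|o_l\|+O(\beta_l/\gamma_l)\big).\tag{13}$$

Let $k\to\infty$ and then $K\to\infty$. ∎

### B. Critic Convergence

Define the regular functions

$$R=(I-\lambda P)^{-1}(I-P),\qquad\bar A=\langle\phi,R\phi'\rangle,\qquad\bar b=\langle\phi,RQ\rangle .$$

***Lemma V.3 (Bias):*** There are constants $\lambda_0<1$ and $C_0$ such that the following holds for every $\lambda\in[\lambda_0,1)$. We have $\inf_\theta\det\bar A_\theta>\epsilon_0$, the function $\bar r=\bar A^{-1}\bar b$ is regular, and

$$\|\langle\psi,\phi'\bar r\rangle-\nabla\bar\alpha\|\le C_0(1-\lambda)\qquad\text{for all }\theta .$$

*Proof:* All bounds in this proof are uniform in $\theta$ and $\lambda$. The matrix $I-R=(1-\lambda)(I-\lambda P)^{-1}P$ is stochastic, so $\|R\|\le2$. By the definition of $R$,

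$$(I-P)R=(I-P)-(1-\lambda)PR .$$

Multiplying by $Z$ and using $\Pi R=0$ gives $R=I-\Pi+O(1-\lambda)$. Therefore

$$\bar A=\Sigma+O(1-\lambda),\qquad\bar b=\langle\phi,(I-\Pi)Q\rangle+O(1-\lambda).$$

For $\lambda$ near 1, Assumption A.3 gives the determinant bound. By Cramer's rule, $\bar A^{-1}$ and $\bar r$ are then uniformly bounded, and hence regular. Since $\Pi\psi=0$, the rows of $\bar A\bar r=\bar b$ that correspond to $\psi$ read $\langle\psi,\phi'\bar r\rangle=\langle\psi,Q\rangle+O(1-\lambda)$. ∎

***Theorem V.4 (Critic Convergence):*** If $\lambda\in[\lambda_0,1)$, then $r_k-\bar r_{\theta_k}\to0$.

*Proof:* By (9), $g(y_k)\approx\bar\alpha(\theta_k)$, so Lemma V.2 gives $\alpha_k-\bar\alpha(\theta_k)\to0$. Using (12) in the first line below, (2) in the second, and then (10) in both, we obtain

$$\begin{aligned}
z_kw_k'&\approx z_k\big((I-P_k)\phi_k'\big)(y_k)\approx\bar A_k,\\
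z_k\big(g(y_k)-\alpha_k\big)&\approx z_k\big((I-P_k)Q_k\big)(y_k)\approx\bar b_k .
\end{aligned}$$

Lemma V.2 gives $A_k-\bar A_k\to0$ and $b_k-\bar b_k\to0$. By Lemma V.3, eventually $\det A_k>\epsilon_0$ and $r_k=A_k^{-1}b_k$. The claim follows. ∎

The same argument covers the second critic, although we do not need this. Its reward differs by $o(1)$ from the regular function $g^i=\Gamma(\bar r)\psi^i\phi'\bar r$, so $t_k^i$ tracks $\bar A^{-1}\langle\phi,RZg^i\rangle$.

### C. Actor Convergence

***Theorem V.5 (Actor Convergence):*** For every $\lambda\in[\lambda_0,1)$ and $\kappa\ge1$,

$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta_k)\|\le C_0\sqrt\kappa\,(1-\lambda)\qquad\text{w.p.1 on }G_\kappa .\tag{14}$$

In particular, given $\epsilon>0$ and $\kappa$, conclusion (1) holds on $G_\kappa$ for all $\lambda$ sufficiently close to 1. For scalings 2 and 3 of Proposition IV.1, it holds without restriction to an event.

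*Proof:* Put $D_k=\nabla\bar\alpha(\theta_k)$ and $\omega_k=\beta_k\sigma_k$. Since $\bar r$ is regular, Theorem V.4 shows that $\hat Q_k$ is slow and that $\liminf_k\Gamma(r_k)>0$. Hence $f_k=D_k'M_k\psi_k\hat Q_k$ is slow. Since $\nabla\bar\alpha$ is Lipschitz, (6) gives

$$\bar\alpha(\theta_{k+1})-\bar\alpha(\theta_k)=\omega_k\big(f_k(y_k)+O(\beta_k)\big).$$

Sum over $k$, and use (9), (8), and the boundedness of $\bar\alpha$. It follows that, along almost every path, the partial sums of $\sum_k\omega_k(\Pi_kf_k+o(1))$ stay bounded. On $G_\kappa$ we have $\sum_k\omega_k=\infty$, so

$$\liminf_k\Pi_kf_k\le0 .\tag{15}$$

Write $\langle\psi_k,\phi_k'r_k\rangle_k=D_k+e_k$. Lemma V.3 and Theorem V.4 give $\limsup_k\|e_k\|\le C_0(1-\lambda)$. On $G_\kappa$, for large $k$,

$$\begin{aligned}
\Pi_kf_k&=\Gamma(r_k)\,D_k'M_k(D_k+e_k)\\
&\ge\tfrac12\Gamma(r_k)\big(D_k'M_kD_k-e_k'M_ke_k\big)\\
&\ge\tfrac12\Gamma(r_k)\big(\|D_k\|^2/\kappa-\|e_k\|^2\big).
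\end{aligned}$$

If (14) failed, the last expression would have a positive lower limit, contradicting (15). ∎

## VI. Case Study: A Stalled Actor

This section shows why the repairs are needed. It plays no part in the proof above.

Consider one state and the five actions $u\in\{0,\pm2\pi/5,\pm4\pi/5\}$. Let $n=1$, $\theta_0=0$, and

$$\mu_\theta(u)\propto e^{\cos(u-\theta)},\qquad g(u)=\sin u+\cos u-1 .$$

Use the features $\phi=(\psi,\dot\psi,\psi^2)$ prescribed in [1], where the dot is $d/d\theta$. The stepsizes

$$\zeta_k=(k+2)^{-2/3},\qquad\gamma_k=(k+2)^{-3/4},\qquad\beta_k=\frac1{(k+2)\ln(k+2)}$$

satisfy both Assumption B.1 and [1, (36)].

Here $\psi_\theta(u)=\sin(u-\theta)-a(\theta)$ for a smooth periodic function $a$ with $a(0)=0$. A nontrivial combination of the features is a nonconstant trigonometric polynomial in $u$ of degree at most two, so it cannot take one value at all five actions. Thus $\Sigma_\theta\succ0$. By periodicity, Assumption A holds for every sufficiently small $\epsilon_0$.

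With one state, $P=\Pi$, $Q=g$, and $R=I-\Pi$. Hence $\bar A=\Sigma$, and $\bar r$ does not depend on $\lambda$. At $\theta=0$ we have the following facts.

- The gradient $\nabla\bar\alpha$ is the mean of $\sin^2u$, which is positive.
- The reward is $\psi-\dot\psi$ plus a constant, so $\bar r=(1,-1,0)$.
- The action $u=0$ has $\psi=0$. It also minimizes $\dot\psi$, whose mean is $-\Pi(\psi^2)<0$.

Consequently, $\theta_k=0$, $r_k=(1,-1,0)$, and $u_k=0$ give $U_k=\Gamma(r_k)\dot\psi_0(0)^2>0$. The estimate of $\tilde Q$ is bounded and enters $U_k$ multiplied by $\psi$. By continuity, there are $\delta,c,\epsilon>0$, independent of $\lambda$, such that $\nabla\bar\alpha\ge\epsilon$ on $[-\delta,\delta]$ and

$$|\theta_k|\le\delta,\quad\|r_k-\bar r_{\theta_k}\|\le\delta,\quad u_k=0\quad\Longrightarrow\quad U_k\ge c .\tag{16}$$

***Proposition VI.1:*** Let $\lambda\in(0,1)$. In each of the following cases, $|\theta_k|\le\delta$ for all $k$ with positive probability, so (1) fails.

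1. The critic is (5) and $S_k=\hat H_k^{-1}$.
2. The critic uses the lagged trace printed in [1], and $S_k$ is any of the scalings in Proposition IV.1.

*Proof:* See the Appendix. ∎

## VII. Conclusions and Future Work

Convergence of the second-order actor-critic algorithm follows from the two averaging relations (9) and (10), together with the estimate $R=I-\Pi+O(1-\lambda)$. The accuracy of the Hessian estimate is irrelevant to this argument. What matters is that the scaling changes slowly and does not degenerate, which normalization and damping guarantee.

For the unnormalized estimate, Proposition VI.1 shows that the divergence condition in $G_\kappa$ cannot be dropped. We leave open whether the bound on its condition number can be dropped when $n\ge2$.

## Appendix: Proof of Proposition VI.1

Condition on the event $E_K=\{u_0=\dots=u_K=0\}$, which has positive probability. On it, $\theta_k,\alpha_k,b_k,r_k$ vanish for $k\le K$, and $A_K=\prod_{k<K}(1-\gamma_k)I$. Limits below are in conditional probability as $K\to\infty$.

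The terms $m_k$ with $k\ge K$ remain martingale differences under this conditioning. Doob's inequality and summation by parts therefore give $\sup_{k\ge K}\|T_k\|\to0$ for the tails in Lemma V.2.

*Case 1.* The proof of Theorem V.4 applies Lemma V.1 only to regular functions of $\theta_k$. Its remainders $o_k$ are thus $O(\beta_k)$ for the updates of $\alpha_k$ and $A_k$, and $O(\beta_k+|\alpha_k-\bar\alpha(\theta_k)|)$ for the update of $b_k$, with deterministic constants. These three iterates are bounded, and the sums of $\gamma_k$ over $[K,2K)$ and $[2K,3K)$ tend to infinity.

Applying (13) from time $K$ gives $\sup_{k\ge2K}|\alpha_k-\bar\alpha(\theta_k)|\to0$. Applying it to $A_k$ and $b_k$ from time $2K$ then gives

$$\sup_{k\ge3K}\|r_k-\bar r_{\theta_k}\|\to0 .\tag{17}$$

Also $\sum_{k=K}^{3K}\beta_k\to0$, so $|\theta_k|\le\delta/2$ for all $k\le3K$ when $K$ is large.

Let $q=\min_\theta\mu_\theta(0)>0$. Generate the actions from independent uniform variables $\xi_k$ in such a way that $\xi_k\le q$ forces $u_k=0$. Let $N_j$ count the indices $k\in[3K,3K+j)$ with $\xi_k\le q$.

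Suppose the supremum in (17) is at most $\delta$. Until the parameter leaves $[-\delta,\delta]$, (16) gives $H_{3K+j}\ge1+cN_j$ and $\chi_{3K+j}\ge N_j$. Hence $\hat H_{3K+j}$ is at least a fixed positive multiple of $1+N_j$. The distance traveled by the parameter from time $3K$ up to its first exit is therefore at most a constant times

$$\sum_{j\ge0}\frac{\beta_{3K+j}}{1+N_j}\le\Big(\sum_{k\ge3K}\beta_k^2\Big)^{1/2}\Big(\sum_{j\ge0}(1+N_j)^{-2}\Big)^{1/2}.$$

The process $N_j$ spends on average $1/q$ steps at each level, so the last sum has mean $\pi^2/(6q)$. The right side thus tends to zero. With conditional probability tending to one, the distance traveled is less than $\delta/2$ and no exit occurs.

*Case 2.* The input to $A_k$ is now

$$z_{k-1}w_k'=\lambda^{-1}\big(z_kw_k'-\phi_k(y_k)w_k'\big).$$

Since $P=\Pi$, relations (12), (10), and (9) show that both terms in parentheses are equivalent to $\Sigma_k$. The input is therefore equivalent to zero, with remainder $O(\beta_k)$. As $A_K\to0$, (13) gives $\sup_{k\ge K}\|A_k\|\to0$. With conditional probability tending to one, $\det A_k<\epsilon_0$ for all $k\ge K$. On that event, $r_k=0$ and $\theta_k=0$ for all $k$. ∎
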